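\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\GUE}{GUE}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H_N}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\ee}{\mathsf e}
\newcommand{\II}{\mathrm{II}}
\newcommand{\sz}[1]{[\![#1]\!]}
\newcommand{\wick}[1]{{:}#1{:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fluctuations in the matrix Wschebor theorem:\\ all eigenvalue gaps, uniformly in the dimension}
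\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donati-Martin and Rouault showed that, for fixed $N$, the normalized integral over $[0,T]$ of a Hermite trace polynomial of a smoothed $N\times N$ Hermitian Brownian motion converges in law to a Gaussian matrix. We couple the two matrices, for every centered trace polynomial with leading term $\pm X^n$, $n\ge2$, and every $T$ above a threshold which does not depend on $N$. They have the same eigenvectors and, with high probability, all their eigenvalue gaps agree up to a factor $1+O(T^{-1/2})$, or $1+O(T^{-1})$ for odd polynomials. A logarithmic correction appears only when $\log T>N$. For the Hermite trace polynomials both rates are optimal as $N\to\infty$.
\end{abstract}

\section{Introduction}

Wschebor's theorem \cite{W} says that the occupation measure on $[0,1]$ of the normalized $\varepsilon$-increments of a real Brownian motion converges almost surely to the standard normal law. After scaling, with $T=1/\varepsilon$, it concerns time averages of a stationary moving average. Its fluctuations are then given by the Breuer--Major theorem \cite{BM}.

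Donati-Martin and Rouault \cite{DR} carried these results over to matrices. Let $\HH$ be the space of $N\times N$ Hermitian matrices, $\tr=N^{-1}\Tr$, and let $W$ be a bilateral Hermitian Brownian motion with $\E|W_{ij}(t)|^2=|t|/N$. Throughout, $\varphi$ is a real function of bounded variation with compact support and $\|\varphi\|_2=1$. Set
\[
X_t=\int\varphi(t-s)\,dW_s,\qquad \rho(t)=\int\varphi(t+s)\varphi(s)\,ds,\qquad \sigma_q^2=\int_\R\rho(t)^q\,dt .
\]
Each $X_t$ is a $\GUE(N^{-1})$ matrix. For a trace polynomial $P$ with $\E P(X_0)=0$, consider
\begin{equation}\label{MT}
M_T=\frac1{\sqrt T}\int_0^TP(X_t)\,dt .
\end{equation}

\begin{theorem}[{\cite[Sec.~5.2]{DR}}]\label{thDR}
Let $P=H_{\alpha_n}$ be the Hermite trace polynomial of \cite{AB} attached to the cycle $\alpha_n=(01\dots n)$, and fix $N$. As $T\to\infty$, $M_T$ converges in law to
\[
M_\infty=\sigma_n(a_{n,N}Z+b_{n,N}\,\xi I_N),
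\]
where $Z$ is $\GUE(N^{-1})$, $\xi$ is an independent $\mathcal N(0;N^{-2})$ variable, and $a_{n,N}^2$, $b_{n,N}^2$ are explicit sums over pairings.
\end{theorem}

In \cite{DR} the limit $N\to\infty$ is taken after the limit $T\to\infty$. We compare $M_T$ with $M_\infty$ for all $N\geq 2$ and $T\ge T_0$, with $T_0$ independent of $N$, and on all scales of the spectrum at once. Write $\lambda_1\le\dots\le\lambda_N$ for ordered eigenvalues. For centered trace polynomials with leading term $\pm X^n$, $n\ge2$ (assumption (H) below), Theorem \ref{main} gives a coupling with common eigenvectors under which, with probability at least $1-e^{-N}/T$,
\begin{equation}\label{intro}
\|M_T-M_\infty\|+\max_{i<j}\left|\frac{\lambda_j(M_T)-\lambda_i(M_T)}{\lambda_j(M_\infty)-\lambda_i(M_\infty)}-1\right|
\le C\Big(1+\frac{\log T}N\Big)^{C}\,T^{-\beta}.
\end{equation}
Here $\beta=1$ if $P$ is odd and $\beta=1/2$ otherwise. The maximum includes the gaps at the edges and the smallest gap, however large $N$ is compared with $T$. For $H_{\alpha_n}$ the order $T^{-\beta}$ is optimal for every $n\ge2$.

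Gaussian approximation of large matrices has been studied in several senses. For Wishart matrices, which resemble the case $n=2$, there are total variation \cite{BDER} and Wasserstein \cite{NZ} bounds; they need a sample size larger than a power of the dimension. A total variation bound cannot give \eqref{intro}: for $H_{\alpha_n}$ and large fixed $T$, the two laws become singular as $N\to\infty$ (Sec.~\ref{secopt}). The free Breuer--Major theorem \cite{KNPS} and the universality principles of \cite{BvH} allow much larger dimensions, but they describe the spectral distribution or the spectrum as a set, and not individual gaps.

The closest earlier results are the approximate transport maps of Bekerman, Figalli and Guionnet \cite{BFG} and of Figalli and Guionnet \cite{FG}; see also \cite{JNP}. The paper \cite{FG} treats polynomials $X_1+\epsilon Q(X_1,\dots,X_d)$ with $d$ fixed and $\epsilon$ small, by a large $N$ expansion of an explicit joint density. Our $M_T$ involves infinitely many independent matrices, and for $H_{\alpha_n}$ it has no component in the first chaos. Recently Guionnet, Huang and Wang \cite{GHW} proved bulk universality, outside finitely many energies, for fixed noncomposite polynomials in Wigner matrices. Their theorem needs no small parameter. It identifies limiting local statistics, whereas \eqref{intro} compares whole spectra at finite $N$.

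Our coupling is the flow of a Gaussian interpolation, as in Kim and Milman \cite{KM}. Its velocity is a conditional expectation, which we express through a Stein kernel following Nourdin, Peccati and Swan \cite{NPS}. We show that the level sets on which one conditions have positive Bakry--\'Emery curvature \cite{BGL} outside a very small event. Functional inequalities on level sets also underlie the two-scale method, see \cite{Le}. Here we apply such an inequality to the infinitesimal rotation exchanging two eigenvectors, and this bounds the velocity of each gap by a multiple of the gap itself.

Sec.~\ref{secpre} collects facts on trace polynomials. The main theorem is stated and proved in Sec.~\ref{secmain}. In Sec.~\ref{secN} we fix $T$ and let $N\to\infty$, which yields the optimality of the rates and the universality of bulk gaps for large $T$. Two computations are postponed to Sec.~\ref{secapp}.

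\section{Trace polynomials of Gaussian matrices}\label{secpre}

\subsection{Notation}

Let $N\ge2$, and give $\HH$ the scalar product $\langle h,k\rangle=\Tr hk$. The operator norm and the Schatten norms are written $\|\cdot\|$ and $\|\cdot\|_p$, both for matrices and for linear operators on $\HH$. Such operators are extended to all complex matrices by linearity, which preserves these norms.

On $\Omega=\HH^{d+1}$, with Euclidean norm $|\cdot|$, let $\gamma$ be the probability with density proportional to $e^{-N|\omega|^2/2}$. Its coordinates are independent $\GUE(N^{-1})$ matrices. We write $D$ for the differential, $D_u$ for the derivative in the direction $u$, and
\[
\delta(U)=\langle\omega,U\rangle-N^{-1}\dv U,\qquad L=-\delta\nabla=N^{-1}\Delta-\omega\cdot\nabla .
\]
Thus $\E[f\delta(U)]=N^{-1}\E D_Uf$. By Gaussian isoperimetry,
\begin{equation}\label{iso}
\gamma(\Omega')\ge1/2\quad\Longrightarrow\quad\gamma\big(\dist(\cdot,\Omega')\ge R\big)\le e^{-NR^2/2}.
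\end{equation}
The words \emph{invariant} and \emph{equivariant} refer to simultaneous unitary conjugation.

A \emph{trace monomial} is a word in matrix letters multiplied by normalized traces of words. If $\ee$ runs over an orthonormal basis of $\HH$, then
\begin{equation}\label{contr}
\frac1N\sum_\ee \ee x\ee=\tr(x)I_N,\qquad \frac1N\sum_\ee\tr(x\ee)\,\ee=N^{-2}x .
\end{equation}
Hence the contraction of two letters of a trace monomial gives a trace monomial, multiplied by $1$ or $N^{-2}$. The Wick ordering of a polynomial is $\wick Q=e^{-\Delta/2N}Q$. Up to sign, $H_{\alpha_n}(X)=\wick{X^n}$, see \cite{AB}.

A trace monomial containing a letter $h$ exactly once defines an \emph{elementary operator}
\begin{equation}\label{elem}
h\mapsto xhy\qquad\text{or}\qquad h\mapsto\tr(xh)\,y,
\end{equation}
where $x,y$ are trace monomials in the other letters. This class is stable under composition, and under transposition with respect to $\Tr hk$.

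\subsection{Moment bounds}

\begin{definition}
Let $Q$ be a trace monomial, or an elementary operator, in $k$ letters each occurring exactly once. For $f\in(\R^{d+1})^{\otimes k}$, with Euclidean norm $|f|$, set
\[
I_Q(f)=\sum_{i_1,\dots,i_k}f_{i_1\dots i_k}\,\wick{Q(\omega_{i_1},\dots,\omega_{i_k})}.
\]
The \emph{size} $\sz A$ of a random matrix or operator $A$ is the infimum of $\sum_j|f_j|$ over the finite representations $A=\sum_jI_{Q_j}(f_j)$.
\end{definition}

Since $I_Q(f)$ lies in the $k$th chaos, only terms with $k\le\deg A$ are needed. Objects of finite size are equivariant. For a random Hermitian matrix $B$ and a random operator $\K$ on $\HH$, define a matrix $\delta_B\K$ by $\langle\delta_B\K,k\rangle=\delta(DB^*\K^*k)$, that is
\begin{equation}\label{deltaB}
\delta_B\K=-\K LB-\frac1N\sum_\ee(D_{DB^*\ee}\K)\,\ee .
\end{equation}

The second part of the next lemma is a matrix form of the Haagerup inequality on Wigner chaos \cite{BS}. Its proof uses the positivity of the Wick weights, in the manner of \cite{HT}.

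\begin{lemma}\label{size}
Let $A,B$ be Hermitian matrices and $\K,\K'$ operators on $\HH$, all of finite size. With $C$ depending only on their degrees:
\begin{enumerate}
\item $\sz{\K B}+\sz{\delta_B\K}\le C\sz\K\sz B$, \ $\sz{\K\K'}\le C\sz\K\sz{\K'}$ \ and \ $\sz{DA\,DB^*}\le C\sz A\sz B$.
\item For $p\ge N$, the $L^p(\gamma)$ norm of $\|\K\|$ is at most $C(p/N)^C\sz\K$, and that of $\|A\|+\|DA\|$ is at most $C(p/N)^C\sz A$.
\end{enumerate}
Here $\|DA\|$ is the norm of $DA$ from $(\Omega,|\cdot|)$ to $(\HH,\|\cdot\|_2)$.
\end{lemma}

\begin{proof}
1) It suffices to take two terms $I_Q(f)$ and $I_{Q'}(f')$. The operator $-L$ multiplies each by its degree. Differentiation in $\omega_i$ commutes with Wick ordering; it replaces each letter in turn by the direction of differentiation, and freezes the corresponding index of the kernel at $i$. So each of the four expressions is a bounded sum of products of two Wick ordered factors, in which one index of $f$ may be summed against one index of $f'$. Expand these products by Wick's product formula. The resulting kernels are contractions of $f$ with $f'$, of norm at most $|f||f'|$. The contractions of letters, including the sum over $\ee$ in \eqref{deltaB}, give coefficients at most $1$ by \eqref{contr}.

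2) Let $\K=I_Q(f)$ have $k$ letters, let $p$ be an integer, and let $\dagger$ denote the Hilbert space adjoint. Wick's formula gives
\[
\E\Tr(\K\K^\dagger)^p=\sum_\pi w_\pi f_\pi ,
\]
where $\pi$ runs over the pairings of the $2pk$ letters with no pair inside a factor. The number $f_\pi$ is the corresponding contraction of $2p$ copies of $f$. Contracting one copy at a time and using the Cauchy--Schwarz inequality, we get $|f_\pi|\le|f|^{2p}$. The weight $w_\pi$ is a power of $N$ which does not depend on $f$. The sum of the $w_\pi$ over \emph{all} pairings equals $\E\Tr(\mathcal Q\mathcal Q^\dagger)^p$, where $\mathcal Q=Q(Z,\dots,Z)$ for a single $\GUE(N^{-1})$ matrix $Z$. For $p\geq N$ this is at most $N^2\E\|Z\|^{2pk}\le N^2(Cp/N)^{pk}$. This proves the bound for $\K$. Apply it to $h\mapsto Ah$ and to $DA\,DA^*$ to finish.
\end{proof}

\subsection{The limiting covariance}

From now on we make the following assumption.
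\begin{itemize}
\item[(H)] $P(X)$ is $\pm X^n$, with $n\ge2$, plus a linear combination of trace monomials in $X$ of degree less than $n$. The coefficients are fixed real polynomials in $1/N$, and $\E P(X_0)=0$ for all $N$.
\end{itemize}
This covers $H_{\alpha_n}$, the combinations $H_{\alpha_n}+\sum_{1\le q<n}c_qH_{\alpha_q}$, and $p(X)-\E p(X_0)$ for any monic real polynomial $p$ of degree $n$. Positive constants $c,C$ now depend only on $P$ and $\varphi$.

Let $M_\infty$ be the centered Gaussian matrix with covariance $N^{-1}\Sigma$, where
\begin{equation}\label{Sigma}
\langle h,\Sigma h\rangle=N\int_\R\E\big[\langle P(X_t),h\rangle\langle P(X_0),h\rangle\big]\,dt .
\end{equation}
For $P=H_{\alpha_n}$ this is the matrix of Theorem \ref{thDR}. By \eqref{contr}, the chaos decomposition $P=\sum_{q=1}^nP_q$ consists of trace polynomials with bounded coefficients, and $P_n=\pm\wick{X^n}$. If $N^{-1}\mathcal C_q$ is the covariance of $P_q(X_0)$, Mehler's formula gives $\Sigma=\sum_q\sigma_q^2\,\mathcal C_q$.

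\begin{lemma}\label{cov}
We have $0\le\mathcal C_q\le C$ and $c\le\Sigma\le C$. Moreover $M_\infty$ has the law of $aZ+(a'-a)\tr(Z)I_N$, where $Z$ is $\GUE(N^{-1})$ and $a,a'\in[c,C]$ depend on $N$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality gives $\sum_q\mathcal C_q\le\E\|DP(X_0)\|^2\le C$. By Wick's formula, $\langle h,\mathcal C_nh\rangle$ is a sum of $n!$ terms, each a power of $N$ times $\Tr h^2$ or $(\Tr h)^2$. The nested pairing contributes $\Tr h^2$, so $\mathcal C_n\ge1$. Since $\hat\varphi$ is entire, $\hat\rho=|\hat\varphi|^2$ is positive almost everywhere. Hence $\sigma_1^2\ge0$ and $\sigma_q^2>0$ for $q\ge2$, and the bounds on $\Sigma$ follow. Finally $\Sigma$ commutes with unitary conjugation. It therefore acts as a scalar $a^2$ on traceless matrices and as a scalar $a'^2$ on $I_N$.
\end{proof}

\section{Matricial fluctuations in every dimension}\label{secmain}

\subsection{The main result}

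Put $\beta=1$ if $P(-X)=-P(X)$, and $\beta=1/2$ otherwise.

\begin{theorem}\label{main}
Assume {\rm(H)}. There are constants $C$ and $T_0$, depending only on $P$ and $\varphi$, such that the following holds for all $N\ge2$ and $T\ge T_0$, with
\[
\epsilon_{N,T}=C\Big(1+\frac{\log T}N\Big)^CT^{-\beta}.
\]
The matrices $M_T$ and $M_\infty$ can be realized on one probability space, with a common orthonormal basis of eigenvectors, so that with probability at least $1-e^{-N}/T$:
\begin{enumerate}
\item[1)] $\|M_T-M_\infty\|\le\epsilon_{N,T}$;
\item[2)] for all $1\le i<j\le N$,
\[
1-\epsilon_{N,T}\le\frac{\lambda_j(M_T)-\lambda_i(M_T)}{\lambda_j(M_\infty)-\lambda_i(M_\infty)}\le1+\epsilon_{N,T}.
\]
\end{enumerate}
\end{theorem}

For fixed $N$, part 1) contains the convergence in Theorem \ref{thDR} when $n\ge2$. Since $\sup_N\epsilon_{N,T}\to0$ as $T\to\infty$, and since the gaps of $M_\infty$ are those of $aZ$, part 2) has the following immediate consequence.

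\begin{corollary}\label{joint}
Assume {\rm(H)}, and let $T=T_N\to\infty$ at any speed as $N\to\infty$. For any constants $c_N>0$ and any nonempty sets $\mathcal I_N$ of pairs $i<j$, the variable
\[
c_N\min_{(i,j)\in\mathcal I_N}(\lambda_j-\lambda_i)
\]
converges in law for $M_T/a$ if and only if it does for $\GUE(N^{-1})$, and the limits agree. The same holds for maxima, and jointly for finitely many such variables.
\end{corollary}

\begin{remark}
As in \cite{DR}, the statement concerns one value of $T$ at a time; we do not couple the processes. We do not claim that the logarithmic factor is optimal.
\end{remark}

The rest of this section proves Theorem \ref{main}. Set
\[
\eta=e^{-N}/T,\qquad R=C_0\Big(1+\frac{\log T}N\Big)^{1/2},\qquad\text{so that}\quad e^{-NR^2}=\eta^{C_0^2}.
\]
We first choose $C_0$ large, and then $T_0$ large. The notation $x\lesssim y$ means $x\le CR^Cy$. As $R^2\le C_0^2(1+\log T)$, any quantity $\lesssim T^{-1/2}$ is as small as we wish for $T\ge T_0$, uniformly in $N$.

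\subsection{Discretization and interpolation}

Let $d=\lceil\eta^{-22}\rceil$, and let $\nu$ give mass $T/d$ to each point $jT/d$, $1\le j\le d$. Put
\[
F=T^{-1/2}\int P(X_t)\,\nu(dt).
\]
The function $\rho$ is Lipschitz and compactly supported. In particular $X_t-X_s$ is a $\GUE(N^{-1})$ matrix multiplied by at most $C|t-s|^{1/2}$, whence
\begin{equation}\label{disc}
\E\|M_T-F\|\le CTd^{-1/2}\le C\eta^{10}.
\end{equation}
We realize $F$ on $\Omega$, writing $\omega=(g,z)$ with $g=(g_1,\dots,g_d)$. For $t$ in the support of $\nu$, choose unit vectors $\phi_t\in\R^d$ with $\phi_s\cdot\phi_t=\rho(s-t)$, and let $X_t=\sum_{i\le d}\phi_{t,i}g_i$. For $u\in\Omega$ put $u_t=D_uX_t$. The Cauchy--Schwarz inequality and Schur's test give
\begin{equation}\label{schur}
\|u_t\|_2\le|u|,\qquad\int\|u_t\|_2^2\,\nu(dt)\le C|u|^2,\qquad\int\|u_t\|_2\,\nu(dt)\le C\sqrt T\,|u| .
\end{equation}

Call \emph{local sum} a sum of a bounded number of integrals
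\[
\int w(t_1,\dots,t_j)\,Q(X_{t_1},\dots,X_{t_j},z)\,\nu^{\otimes j}(dt),\qquad j\le3 .
\]
Here $Q$ is a trace monomial or an elementary operator of bounded degree, $w$ is real, $|w|\le C$, and $w$ vanishes unless the $t_i$ are all within distance $C$ of each other. Passing between ordinary and Wick ordered monomials only multiplies $w$ by values of $\rho$ and by bounded constants. So the chaos components of a local sum are local sums. Furthermore
\begin{equation}\label{local}
\sz{A-\E(A\mid z)}\le C\sqrt T\qquad\text{for every local sum }A .
\end{equation}
Indeed, the Wick ordered terms with no letter $X$ add up to $\E(A\mid z)$. A term containing a letter $X_{t_i}$ has a kernel of squared norm at most $C\iint|w(t)w(t')\rho(t_i-t_i')|\le CT$.

Define
\[
\hat F=(-L)^{-1}F,\qquad\tau=D\hat F\,DF^*,\qquad\Gamma_0=DF\,DF^* .
\]
Explicitly, $\Gamma_0=T^{-1}\iint\rho(s-t)DP(X_s)DP(X_t)^*\,\nu(ds)\nu(dt)$, and $\tau$ has the same form with $\sum_qP_q/q$ in place of the first $P$. Thus $\sqrt TF$, $\sqrt T\hat F$, $T\tau$ and $T\Gamma_0$ are local sums. Moreover
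\[
\E\tau=N\,\mathrm{Cov}(F)=\sum_q\mathcal C_q\,\frac1T\iint\rho(s-t)^q\,\nu(ds)\nu(dt)=\Sigma+O(1/T),
\]
and $\E\Gamma_0\ge\E\tau$ by the Poincar\'e inequality. A deterministic equivariant operator has the form $h\mapsto c_1h+c_2\tr(h)I_N$, so its size is at most three times its norm. With \eqref{local} we obtain
\begin{equation}\label{sizes}
\sz F+\sz{\hat F}\le C,\qquad\sz{\Sigma-\tau}+\sz{\Gamma_0-\E\Gamma_0}\le\frac C{\sqrt T},\qquad\sz{\Sigma-\E\tau}\le\frac CT .
\end{equation}

For $\theta\in(0,\pi/2]$ let
\[
G=G_\theta=\cos\theta\,F+\sin\theta\,\Sigma^{1/2}z,\qquad J=DG,\qquad v_\theta(x)=\E(\partial_\theta G\mid G=x).
\]
The law of $G_\theta$ goes from that of $F$ to that of $M_\infty$. All constants below are uniform in $\theta$.

\begin{lemma}\label{velocity}
There is a Hermitian matrix $A_\theta$ of degree at most $5n$ such that $v_\theta(G)=\E(A_\theta\mid G)$ and $\sz{A_\theta}\le s(\theta)$. Here $s(\theta)=C/T$ if $P$ is odd and $\theta\ge T^{-1/2}$, and $s(\theta)=C/\sqrt T$ otherwise.
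\end{lemma}

\begin{proof}
Fix a smooth compactly supported map $\Psi:\HH\to\HH$, and write $\mathcal J(\K)=N^{-1}\E\Tr(D\Psi(G)\K^*)$. Integration by parts gives
\begin{equation}\label{ibp}
\E\langle\delta_B\K,\Psi(G)\rangle=\mathcal J(\K\,DB\,J^*).
\end{equation}
Taking $\K=1$ and $B=-\sin\theta\,\hat F+\cos\theta\,\Sigma^{1/2}z$, we find
\[
\E\langle\partial_\theta G,\Psi(G)\rangle=\sin\theta\cos\theta\,\mathcal J(\Sigma-\tau).
\]
Let $\zeta=\Sigma^{-1/2}z$. Then $D\zeta\,J^*=\sin\theta$, and $\delta_\zeta(\Sigma-\tau)=(\Sigma-\tau)\zeta$ because $\tau$ does not depend on $z$. By \eqref{ibp}, we may take $A_\theta=\cos\theta\,(\Sigma-\tau)\zeta$. Its size is at most $C/\sqrt T$.

Now let $P$ be odd, and put $\hat\tau=(-L)^{-1}(\tau-\E\tau)$. Integrating by parts in $g$ only,
\[
\E\langle(\tau-\E\tau)\zeta,\Psi(G)\rangle=\mathcal J(\K),\qquad\K=\cos\theta\,D(\hat\tau\zeta)\,DF^* .
\]
The operator $T^{3/2}\K$ is a local sum. It is odd in $g$, since $\hat\tau$ and $DF$ are even. Hence $\E(\K\mid z)=0$, and $\sz\K\le C/T$ by \eqref{local}. For $\hat G=\cos\theta\,\hat F+\sin\theta\,\Sigma^{1/2}z$ we have $\Sigma=D\hat G\,J^*+\cos^2\theta\,(\Sigma-\tau)$. Insert this in $\K=\K\Sigma^{-1}\Sigma$ and use \eqref{ibp} twice. It follows that we may also take
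\[
A_\theta=\cos\theta\Big\{(\Sigma-\E\tau)\zeta-\delta_{\hat G}(\K\Sigma^{-1})-\frac{\cos^2\theta}{\sin\theta}\,\delta_\zeta\big(\K\Sigma^{-1}(\Sigma-\tau)\big)\Big\}.
\]
By Lemma \ref{size} and \eqref{sizes}, its size is at most $C(T^{-1}+T^{-3/2}/\theta)$.
\end{proof}

\subsection{The level sets of $G$}

The operator $\Gamma=JJ^*=\cos^2\theta\,\Gamma_0+\sin^2\theta\,\Sigma$ is invertible everywhere. Each level set $\mathcal M_x=\{G=x\}$ is therefore a closed submanifold of $\Omega$; it is in fact a graph over the variable $g$. By the coarea formula, the law $\mu_x$ of $\omega$ given $G=x$ is proportional to $e^{-V}\mathrm{vol}_{\mathcal M_x}$, where
\[
V=\frac N2|\omega|^2+\frac12\log\det\Gamma .
\]
For $h\in\HH$, let $\tilde h=J^*\Gamma^{-1}h$ be the normal vector with $J\tilde h=h$. Define an equivariant Hermitian matrix $S$, and operators $\B_k$, by
\[
\langle S,h\rangle=\delta(\tilde h),\qquad\B_k\,h=(D_{J^*h}\Gamma)\,k .
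\]
Writing $\tilde h=\sum_\ee\langle\ee,\Gamma^{-1}h\rangle J^*\ee$ and taking $h=\Gamma k$ after computing the divergence, we get
\begin{equation}\label{S}
\langle\Gamma S,k\rangle=-\langle LG,k\rangle+N^{-1}\Tr(\Gamma^{-1}\B_k).
\end{equation}

Consider the compact invariant set
\[
\Omega_0=\Big\{\max_t\|X_t\|\le R,\quad\|z\|\le R,\quad|\omega|\le\eta^{-12},\quad\|\Gamma_0-\E\Gamma_0\|\le RT^{-1/2}\Big\}.
\]
We have $\gamma(\Omega_0)\ge0.9$. For the last three conditions, use Markov's inequality, \eqref{sizes} and Lemma \ref{size}. For the first, write $X_t=\int W_{t-s}\,d\varphi(s)$. Doob's inequality and stationarity show that the maximum of $\|X_t\|$ over a unit interval has mean at most $C$. This maximum is $1$-Lipschitz in $\omega$, so it exceeds $R$ with probability at most $e^{-NR^2/8}$. It remains to sum over $\lceil T\rceil$ intervals.

The following deterministic estimates are proved in Sec.~\ref{secapp}.

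\begin{lemma}\label{det}
On $\Omega_1=\{\dist(\cdot,\Omega_0)<5R\}$, for $|u|=1$, $\|k\|_2=1$ and $h\in\HH$, we have
\begin{gather*}
\Gamma\ge c,\qquad\|G\|\lesssim\sqrt T,\qquad\|D_uLG\|_2\lesssim1,\qquad\|D_u^2G\|_1\lesssim T^{-1/2},\\
\|(D_u\Gamma)h\|_2\lesssim T^{-1/2}\|h\|,\qquad\|D_u\Gamma\|_2^2\lesssim N/T,\qquad\|(D_u^2J)J^*\|_1\lesssim N/T,\\
\|\B_k\|_2\lesssim\sqrt N,\qquad\|D_u\B_k\|_1\lesssim N .
\end{gather*}
\end{lemma}

We need the operator norm of $S$, although $\Gamma^{-1}$ is only known to be bounded for the norm $\|\cdot\|_2$. It is obtained by a bootstrap.

\begin{lemma}\label{score}
There is a compact invariant set $\Omega_0'\subset\Omega_0$ with $\gamma(\Omega_0')\ge3/4$ such that, with $r=R^{-1}\dist(\cdot,\Omega_0')$,
\[
\|S\|+\|DS\|\lesssim1\qquad\text{on }O=\{r<5\}.
\]
\end{lemma}

\begin{proof}
By \eqref{S}, Lemma \ref{det} and $\|\Gamma^{-1}\|_2\le CN$, we have $\|S\|_2\lesssim\|LG\|_2+\sqrt N$ on $\Omega_1$. Since $\sz{LG}\le C$, we have $\E\|LG\|_2^2\le CN$. By invariance, for each unit vector $y\in\mathbb C^N$,
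\begin{equation}\label{Sy}
\E\big[1_{\Omega_0}|Sy|^2\big]=N^{-1}\E\big[1_{\Omega_0}\|S\|_2^2\big]\lesssim1 .
\end{equation}
Differentiating \eqref{S} gives
\[
\langle\Gamma D_uS,k\rangle=-\langle(D_u\Gamma)S+D_uLG,k\rangle+N^{-1}\Tr\big(\Gamma^{-1}D_u\B_k-\Gamma^{-1}(D_u\Gamma)\Gamma^{-1}\B_k\big).
\]
Hence, by Lemma \ref{det},
\begin{equation}\label{DS}
\|DS\|\lesssim1+T^{-1/2}\|S\|\qquad\text{on }\Omega_1 .
\end{equation}
Let $m$ be the smallest number such that $\Omega_0'=\Omega_0\cap\{\|S\|\le m\}$ has measure at least $3/4$. It is finite, as $\Omega_0$ is compact. Gronwall's lemma, on segments starting from $\Omega_0'$, gives $\|S\|\lesssim1+m$ on $O$. So $\|DS\|\lesssim1+T^{-1/2}m$ on $O$.

By \eqref{Sy}, $|y^*Sy|\lesssim1$ on a subset of $\Omega_0'$ of measure at least $1/2$. By \eqref{iso}, it follows that $|y^*Sy|\lesssim1+T^{-1/2}m$ outside a set of measure $e^{-NR^2/2}$. Take the union over a $1/4$-net of the unit sphere with at most $9^{2N}$ points. We obtain $\|S\|\lesssim1+T^{-1/2}m$ with probability at least $0.9$, hence on a subset of $\Omega_0$ of measure at least $0.8$. The minimality of $m$ yields $m\lesssim1+T^{-1/2}m$, and therefore $m\lesssim1$.
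\end{proof}

\begin{lemma}\label{curv}
On $\mathcal M_x\cap O$, the Bakry--\'Emery tensor $\Ric_V=\Ric+\mathrm{Hess}_{\mathcal M_x}V$ is at least $N/2$.
\end{lemma}

\begin{proof}
The second fundamental form of $\mathcal M_x$ is $\II(u,u')=-J^*\Gamma^{-1}(D_uJ)u'$. Let $\mathbf H$ be its trace. For a unit tangent vector $u$, the Gauss equation gives
\begin{equation}\label{gauss}
\Ric_V(u,u)=D_u^2V+\langle\mathbf H+\nabla V,\II(u,u)\rangle-\|\II(u,\cdot)\|_2^2 ,
\end{equation}
where $\nabla V$ and $D_u^2V$ are computed in $\Omega$.

We first identify the middle term. The trace of $D\tilde h$ on the tangent space is $-\langle\mathbf H,\tilde h\rangle$. Differentiating $J\tilde h=h$ gives $J\,D\tilde h=-D_{\tilde h}J$. As $J^*\Gamma^{-1}J$ is the normal projection, the trace of $D\tilde h$ on the normal space is
\[
-\Tr(J^*\Gamma^{-1}D_{\tilde h}J)=-\tfrac12D_{\tilde h}\log\det\Gamma .
\]
Thus $\langle\mathbf H+\nabla V,\tilde h\rangle=N\delta(\tilde h)=N\langle S,h\rangle$, and the middle term of \eqref{gauss} is $-N\langle S,D_u^2G\rangle$. Next,
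\[
D_u^2V=N+\Tr\big(\Gamma^{-1}(D_u^2J)J^*\big)+\Tr\big(\Gamma^{-1}D_uJ\,D_uJ^*\big)-\tfrac12\Tr\big((\Gamma^{-1}D_u\Gamma)^2\big).
\]
The third term on the right is at least $\|\II(u,\cdot)\|_2^2$. Consequently
\[
N-\Ric_V(u,u)\le N\|S\|\,\|D_u^2G\|_1+C\|(D_u^2J)J^*\|_1+C\|D_u\Gamma\|_2^2\lesssim NT^{-1/2},
\]
by Lemmas \ref{det} and \ref{score}.
\end{proof}

\subsection{Conditional expectations}

Lemma \ref{curv} does not give a Poincar\'e inequality for $\mu_x$, since we know nothing outside $O$, and $\mathcal M_x\cap O$ may be disconnected. It still bounds covariances when one of the two functions is a divergence. The next lemma is proved in Sec.~\ref{secapp}.

\begin{lemma}\label{loccov}
Let $\mu=e^{-V}\mathrm{vol}$ be a probability on a Riemannian manifold, with $V$ smooth. Let $r\ge0$ be $1$-Lipschitz, and suppose that $O=\{r<5\}$ is relatively compact and $\Ric_V\ge\kappa\ge1$ on $O$. Put $\chi=\min(1,(3-r)_+)$. Let $f$ be a smooth function, $U$ a smooth vector field, and $\xi=\dv U-\langle\nabla V,U\rangle$. If $|f|,|\nabla f|,|U|,|\xi|,|\nabla\xi|\le\Lambda$ on $O$, then
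\[
\Big|\int\chi^2\langle\nabla f,U\rangle\,d\mu\Big|\le\frac1\kappa\|\chi\nabla f\|_{L^2(\mu)}\|\chi\nabla\xi\|_{L^2(\mu)}+C\Lambda^2\mu(r\ge1)^{1/4},
\]
where $C$ is universal.
\end{lemma}

If $v:\HH\to\HH$ is equivariant, $v(x)$ commutes with every unitary matrix commuting with $x$. When $x$ has simple spectrum, with unit eigenvectors $y_1,\dots,y_N$, we may thus write $v(x)=\sum_iv_i(x)\,y_iy_i^*$.

\begin{proposition}\label{key}
Let $A$ be a Hermitian matrix of degree at most $5n$ with $\sz A\le1$, and let $v(x)=\int A\,d\mu_x$. There is a function $\mathcal E\ge0$ with $\E\,\mathcal E(G)\le\eta^{10}$ such that, for almost all $x$ and all $i,j$,
\[
|v_i(x)|\le CR^C+\mathcal E(x),\qquad|v_j(x)-v_i(x)|\le CR^C|\lambda_j(x)-\lambda_i(x)|+\mathcal E(x).
\]
\end{proposition}

\begin{proof}
Let $Y=\|A\|+\|DA\|$ and $p=NR^2$. By Lemma \ref{size}, there is $b\lesssim1$ with $\E(Y/b)^p\le e^{-p}$, so $\E(Y-b)_+^2\le b^2e^{-NR^2}$. Put
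\[
q_1(x)=\|(Y-b)_+\|_{L^2(\mu_x)},\qquad q_2(x)=\mu_x(r\ge1)^{1/4}.
\]
By \eqref{iso} and Jensen's inequality, $\E(q_1+q_2)(G)\lesssim e^{-NR^2/8}$. Let $\chi=\min(1,(3-r)_+)$. The map $v^\chi(x)=\int\chi^2A\,d\mu_x$ is equivariant, and
\begin{equation}\label{vchi}
\|v\|\le\|Y\|_{L^2(\mu_x)}\le b+q_1,\qquad\|v-v^\chi\|\le bq_2+q_1 .
\end{equation}
It remains to estimate $v_j^\chi-v_i^\chi$. We may assume that $\mathcal M_x$ meets $O$, since otherwise $v^\chi(x)=0$.

Fix such an $x$ and $i\ne j$, and set
\[
K=y_iy_j^*-y_jy_i^*,\qquad k=y_iy_j^*+y_jy_i^*,\qquad h=[K,x]=(\lambda_j-\lambda_i)k,\qquad f=\langle A,k\rangle .
\]
Let $[K,\omega]$ be the vector field generating conjugation by $e^{tK}$. By equivariance, $DA\,[K,\omega]=[K,A]$ and $J[K,\omega]=[K,G]$. The orthogonal projection of $[K,\omega]$ on $\ker J$ is therefore
\[
U=[K,\omega]-J^*\Gamma^{-1}[K,G],
\]
and
\begin{equation}\label{rot}
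2(v_j^\chi-v_i^\chi)=\langle[K,v^\chi(x)],k\rangle=\int\chi^2D_{\tilde h}f\,d\mu_x+\int\chi^2D_Uf\,d\mu_x .
\end{equation}
As $|\tilde h|\le C\|h\|_2$ on $O$, the first integral is at most $C(b+q_1)|\lambda_j-\lambda_i|$ in absolute value.

We apply Lemma \ref{loccov} to the second. The map $[K,\cdot]$ is antisymmetric, so $\delta([K,\omega])=0$ and
\[
\delta(U)=-\langle S,[K,G]\rangle+N^{-1}\Tr[K,\cdot]=-\langle S,[K,G]\rangle .
\]
The field $U$ is tangent to all level sets. Disintegrating the identity $\E D_U\psi=N\E[\psi\delta(U)]$, for test functions $\psi$, shows that its weighted divergence on each of them is $-N\delta(U)$. On $\mathcal M_x$ this gives
\[
\xi=N\langle S,h\rangle,\qquad\text{hence}\qquad|\nabla\xi|\lesssim N|\lambda_j-\lambda_i|\quad\text{on }O,
\]
by Lemma \ref{score}. The factor $N$ is compensated by the curvature $\kappa=N/2$.

A crude value of $\Lambda$ suffices. On $O$ we have $|U|\le2|\omega|\le4\eta^{-12}$, and $\|x\|\lesssim\sqrt T$ by Lemma \ref{det}. The definition of the size gives $Y\le C\big((d+1)(1+|\omega|)\big)^{5n}$. So $\Lambda=\eta^{-200n}$ is admissible for $T\ge T_0$, and it also bounds $|\lambda_j-\lambda_i|$. From \eqref{rot} we get
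\[
|v_j^\chi-v_i^\chi|\lesssim(b+q_1)|\lambda_j-\lambda_i|+\Lambda^2q_2 .
\]
With \eqref{vchi}, this proves both inequalities with $\mathcal E=CR^C\Lambda^2(q_1+q_2)$. Finally $\E\,\mathcal E(G)\lesssim\eta^{C_0^2/8-400n}$, which gives $\E\,\mathcal E(G)\le\eta^{10}$ when $C_0$ and $T_0$ are large.
\end{proof}

\subsection{The coupling}

Let $M^\theta=\cos\theta\,M_T+\sin\theta\,M_\infty$, the two terms being independent.

\begin{proposition}\label{flow}
For $\theta\in(0,\pi/2]$, there is a number $\epsilon(\theta)\lesssim\min(\theta T^{-1/2},T^{-\beta})$ with the following property. The ordered eigenvalues $\lambda$ of $M_T$ and $\lambda^\theta$ of $M^\theta$ can be coupled so that, for all $i\le j$,
\[
|\lambda_i-\lambda_i^\theta|\le\epsilon(\theta)+\mathcal R,\qquad
\big|(\lambda_j-\lambda_i)-(\lambda_j^\theta-\lambda_i^\theta)\big|\le\epsilon(\theta)(\lambda_j^\theta-\lambda_i^\theta)+\mathcal R,
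\]
where $\mathcal R\ge0$ and $\E\mathcal R\le C\eta^{10}$.
\end{proposition}

\begin{proof}
The laws of $G_t$ solve the continuity equation with velocity $v_t$. Because of the Gaussian convolution, $v_t(x)$ is smooth on $(0,\pi/2]\times\HH$. Also $\int_0^{\pi/2}\E\|v_t(G_t)\|_2\,dt<\infty$. For a locally bounded, locally Lipschitz field with this integrability, the characteristics exist for almost every initial point and transport the solution \cite[Prop.~8.1.8]{AGS}. Starting at time $\theta$ and going backwards, we obtain a process with
\[
\dot x_t=v_t(x_t),\qquad x_t\overset{(d)}=G_t,\qquad0<t\le\theta .
\]
Its paths have finite length, so $x_0=\lim_{t\to0}x_t$ exists and has the law of $F$.

The field $v_t$ is equivariant. By uniqueness of solutions, the group of unitary matrices commuting with $x_t$ does not depend on $t>0$. Almost surely, then, the eigenvectors are constant and the eigenvalues never collide. Let $\Delta_t=\lambda_j(x_t)-\lambda_i(x_t)$. Lemma \ref{velocity} and Proposition \ref{key} give, for almost every $t$,
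\[
\Big|\frac d{dt}\lambda_i(x_t)\Big|\le CR^Cs(t)+\mathcal E_t(x_t),\qquad|\dot\Delta_t|\le CR^Cs(t)\Delta_t+\mathcal E_t(x_t).
\]
We take for $\mathcal E_t(x)$ the smallest nonnegative number that works for all $i,j$. It is jointly measurable, and $\E\,\mathcal E_t(x_t)\le\eta^{10}$. Moreover
\[
\int_0^\theta s(t)\,dt\le C\min(\theta T^{-1/2},T^{-\beta}).
\]
Gronwall's lemma now proves the statement for the pair $(F,G_\theta)$, with $\mathcal R=2\int_0^\theta\mathcal E_t(x_t)\,dt$. To pass to $(M_T,M^\theta)$, glue this coupling at both ends with the one given by \eqref{disc}, and use Weyl's inequality.
\end{proof}

\noindent\textbf{End of the proof of Theorem \ref{main}.}
Take $\theta=\pi/2$ in Proposition \ref{flow}. The eigenvalues of $Z$ form a determinantal process whose symmetric kernel is built from the first $N$ Hermite functions \cite[Sec.~3.2]{AGZ}. These functions are uniformly bounded, so the one-point function is at most $CN^{3/2}$. The two-point function is at most the product of the one-point functions. By Lemma \ref{cov}, $M_\infty$ thus has a gap smaller than $\eta^4$ with probability at most $CN^{5/2}\eta^4$. Also $\mathbb P(\mathcal R>\eta^5)\le C\eta^5$.

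These two probabilities add up to at most $\eta$. Outside the two events, $\mathcal R\le\eta$, and $\mathcal R$ is at most $\eta$ times the smallest gap of $M_\infty$. Since $\eta\le T^{-\beta}$, we get 2), as well as $\max_i|\lambda_i(M_T)-\lambda_i(M_\infty)|\le\epsilon_{N,T}$. Finally both laws are invariant. We may therefore realize the two matrices by conjugating the diagonal matrices of their ordered eigenvalues by the same independent Haar unitary matrix. This gives the common eigenvectors and 1). \hfill$\Box$

\section{Asymptotics $N\to\infty$}\label{secN}

In this section $T$ is fixed. By Wick's formula, $\tr(P(X_{t_1})\cdots P(X_{t_k}))$ converges in $L^2$ to a constant as $N\to\infty$, and it is bounded in $L^2$ uniformly in the $t_i$. Hence $\tr M_T^k$ converges in probability to a constant $m_k$. For $T\ge T_0$, Theorem \ref{main} gives $\|M_T\|\le C$ with probability tending to one. The empirical spectral distribution of $M_T$ thus converges in probability to a compactly supported law $\mathfrak m_T$, with moments $m_k$.

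\subsection{Optimality of the rates}\label{secopt}

\begin{proposition}\label{opt}
Let $P=H_{\alpha_n}$, $n\ge2$, so that $\beta=1/2$ for even $n$ and $\beta=1$ for odd $n$. There is $c>0$ such that, for every large enough $T$ and any couplings, each of the properties 1) and 2) of Theorem \ref{main}, with $cT^{-\beta}$ in place of $\epsilon_{N,T}$, has probability tending to $0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Suppose that one of the two properties holds with error $\epsilon\le1$, with probability bounded below along a subsequence. With high probability $\|M_\infty\|\le C$, and then the numbers $\lambda_i(M_T)-\lambda_i(M_\infty)$ lie in an interval of length $C\epsilon$. Their average tends to $0$ in probability. So the first four moments of $\mathfrak m_T$ are within $C\epsilon$ of those of a centered semicircle law, and
\[
|m_3|+|m_4-2m_2^2|\le C\epsilon .
\]
Only the non-crossing pairings with no pair inside a factor contribute to $m_k$. Write $\rho_{ij}=\rho(t_i-t_j)$. For even $n$ we get
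\[
|m_3|=T^{-3/2}\Big|\int_{[0,T]^3}(\rho_{12}\rho_{23}\rho_{31})^{n/2}dt\Big|,
\]
and for every $n$, as in \cite{KNPS},
\[
m_4-2m_2^2=\sum_{j=1}^{n-1}T^{-2}\int_{[0,T]^4}\rho_{12}^j\rho_{23}^{n-j}\rho_{34}^j\rho_{41}^{n-j}\,dt .
\]
As $T\to\infty$, each integral divided by $T$ converges to the value at $0$ of a convolution of powers of $\rho$. This value is positive, because these powers have almost everywhere positive Fourier transforms. Hence $\epsilon\ge c'T^{-\beta}$ for large $T$, and any $c<c'$ will do.
\end{proof}

The proof also shows that, for $H_{\alpha_n}$ and large $T$, $\mathfrak m_T$ is not a semicircle law. The total variation distance between $M_T$ and $M_\infty$ then tends to $1$ as $N\to\infty$.

\subsection{Bulk gaps for fixed $T$}

Letting $\theta\to0$ in Proposition \ref{flow} removes the distortion. This gives, for $M_T$, a statement of the kind proved in \cite{FG,GHW} for polynomials in finitely many matrices. For $\Phi\in C_c^\infty(\R^k)$, put
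\[
\mathcal G_N(\Phi)=\E\,\Phi\Big(\big(\tfrac N\pi(\lambda_{\lceil N/2\rceil+j}(Z)-\lambda_{\lceil N/2\rceil}(Z))\big)_{j\le k}\Big).
\]

\begin{corollary}
Assume {\rm(H)} and fix $T$ large enough. The quantile function $\mathsf q$ of $\mathfrak m_T$ is $C^1$ on $(0,1)$, with $\mathsf q'>0$. If $i/N\to u\in(0,1)$, then
\[
\E\,\Phi\Big(\big(\tfrac N{\mathsf q'(u)}(\lambda_{i+j}(M_T)-\lambda_i(M_T))\big)_{j\le k}\Big)-\mathcal G_N(\Phi)\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
We use two known facts, for $t$ in a compact subset of $(0,\infty)$. First, the free convolutions of compactly supported laws with the semicircle law of variance $t$ have uniformly bounded and equicontinuous densities \cite{Bi}. Second, let $B$ be deterministic of bounded norm, and let $\varrho$ be the density of this convolution for the spectral distribution of $B$. If $\varrho$ is bounded below at its $i/N$-quantile, the eigenvalues of $B+\sqrt tZ$ satisfy
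\[
\E\,\Phi\big((N\varrho(\lambda_i)(\lambda_{i+j}-\lambda_i))_{j\le k}\big)-\mathcal G_N(\Phi)\to0
\]
by \cite[Cor.~2.6]{EKS}.

Passing to a subsequence, we may assume that $a$ converges. Up to a scalar shift which tends to $0$, $M^\theta$ is $\cos\theta\,M_T+a\sin\theta\,Z$. Its limiting spectral distribution thus has a continuous density $\varrho_\theta$; let $\mathsf q_\theta$ be its quantile function. By Proposition \ref{flow}, the increments of $\mathsf q$ and $\mathsf q_\theta$ agree up to a factor $1\pm\min(C\theta,1/2)$. The case $\theta=\pi/2$ shows that $\mathsf q$ is locally bi-Lipschitz on $(0,1)$, and then so is each $\mathsf q_\theta$. It follows that $\varrho_\theta\circ\mathsf q_\theta>0$, and that $\mathsf q_\theta'=1/\varrho_\theta\circ\mathsf q_\theta$ is continuous. The same comparison shows that $\mathsf q_\theta'$ converges locally uniformly, as $\theta\to0$, to a version of $\mathsf q'$. This proves the first assertion.

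Apply the second fact conditionally on $M_T$. By the first fact, $\varrho\to\varrho_\theta$ locally uniformly in probability. We obtain the announced limit for $M^\theta$, with $\mathsf q_\theta'(u)$ in place of $\mathsf q'(u)$. By Proposition \ref{flow}, the normalized gaps of $M_T$ and $M^\theta$ differ by a factor $1+O(\theta)$ and by an additive term $O(N\mathcal R)$, which tends to $0$ in probability. As $\Phi$ is Lipschitz and compactly supported, we conclude by letting $N\to\infty$ and then $\theta\to0$.
\end{proof}

\section{Appendix: explicit computations of Section \ref{secmain}}\label{secapp}

\subsection{Proof of Lemma \ref{det}}

On $\Omega_1$, the letters $X_t$ and $z$ have norm at most $6R$, which gives $\|G\|\lesssim\sqrt T$.

Consider a trace monomial $x$ of bounded degree whose letters have operator norm $\lesssim1$, some of them being \emph{marked} and having Hilbert--Schmidt norm at most $1$. By H\"older's inequality and $\|\tr(y)I_N\|_p\le\|y\|_p$,
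\[
\|x\|\lesssim1,\qquad\|x\|_2\lesssim1\ \text{ with one mark},\qquad\|x\|_1\lesssim1\ \text{ with two marks}.
\]
An elementary operator $\mathcal Q$ as in \eqref{elem} satisfies $\|\mathcal Q\|_p\le\|x\|_p\|y\|_p$ for $p=1,2$. Since $\|x\|_1\le\sqrt N\|x\|_2\le N\|x\|$, we deduce
\[
\|\mathcal Q\|_2\lesssim\sqrt N\ \text{ with one mark},\qquad\|\mathcal Q\|_1\lesssim N\ \text{ with two marks}.
\]

Each derivative $D_u$ replaces a letter $X_t$ by $u_t$, which is $\|u_t\|_2$ times a marked letter. The time integrals are then bounded by \eqref{schur}. For $\B_k$, note that
\[
(J^*h)_s=\cos\theta\;T^{-1/2}\int\rho(s-t)\,DP(X_t)^*h\;\nu(dt),
\]
so $T^{3/2}\B_k$ is a local sum of elementary operators with the additional marked letter $k$. In $(D_u\Gamma)h$ we treat $h/\|h\|$ as an unmarked letter. The part of $G$ which is linear in $z$ only adds a bounded term to $D_uLG$. We obtain the following table.

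\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
quantity&prefactor&time integral&marks&bound\\
\hline
$\|D_uLG\|_2$&$T^{-1/2}$&$\sqrt T$&1&$1$\\
$\|D_u^2G\|_1$&$T^{-1/2}$&$1$&2&$T^{-1/2}$\\
$\|(D_u\Gamma)h\|_2/\|h\|$&$T^{-1}$&$\sqrt T$&1&$T^{-1/2}$\\
$\|D_u\Gamma\|_2$&$T^{-1}$&$\sqrt T$&1&$\sqrt{N/T}$\\
$\|(D_u^2J)J^*\|_1$&$T^{-1}$&$1$&2&$N/T$\\
$\|\B_k\|_2$&$T^{-3/2}$&$T$&1&$\sqrt{N/T}$\\
$\|D_u\B_k\|_1$&$T^{-3/2}$&$\sqrt T$&2&$N/T$\\
\hline
\end{tabular}
\end{center}

The third line implies $\|D_u\Gamma\|\lesssim T^{-1/2}$. Each point of $\Omega_1$ is joined to $\Omega_0$ by a segment in $\Omega_1$ of length at most $5R$, so $\|\Gamma-\E\Gamma\|\lesssim T^{-1/2}$ on $\Omega_1$. Since $\E\Gamma\ge\Sigma-C/T$, Lemma \ref{cov} gives $\Gamma\ge c$. \hfill$\Box$

\subsection{Proof of Lemma \ref{loccov}}

Dividing $f$ and $U$ by $\Lambda$, we may assume $\Lambda=1$. Integrals and norms are taken in $L^2(\mu)$, and $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. Fix $t\in(0,1]$ with $\mu(r\ge1)\le t^4$. Let $w\in H_0^1(O)$ be the weak solution of
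\[
\mathcal Lw=t(w-f).
\]
It is smooth in $O$, and $|w|\le1$ by the maximum principle. In particular $|\mathcal Lw|\le2$.

Let $\chi_1=\min(1,(r-1)_+,(4-r)_+)$. This function has compact support in $O$, and $|\nabla\chi|\le\chi_1$ almost everywhere. Integrating by parts,
\[
\|\chi_1\nabla w\|^2=-\int\chi_1^2w\mathcal Lw-2\int\chi_1w\langle\nabla w,\nabla\chi_1\rangle\le4t^4+\tfrac12\|\chi_1\nabla w\|^2 .
\]
Hence $\int|\nabla\chi|^2|\nabla w|^2\le8t^4$. On $O$, Bochner's formula gives
\[
\tfrac12\mathcal L|\nabla w|^2\ge|\nabla^2w|^2+\kappa|\nabla w|^2-t\langle\nabla w,\nabla f\rangle .
\]
Multiply by $\chi^2$ and integrate. The left side becomes
\[
-2\int\chi\,\nabla^2w(\nabla w,\nabla\chi)\le\int\chi^2|\nabla^2w|^2+8t^4 .
\]
So $y=\|\chi\nabla w\|$ satisfies $\kappa y^2\le ty\|\chi\nabla f\|+8t^4$, and therefore
\begin{equation}\label{y}
y\le\frac t\kappa\|\chi\nabla f\|+3t^2 .
\end{equation}
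Now write $f=w+(f-w)$, where $f-w=-t^{-1}\mathcal Lw$. Two integrations by parts give
\[
\int\chi^2\langle\nabla f,U\rangle=\int\chi^2\langle\nabla w,U\rangle-2\int(f-w)\chi\langle\nabla\chi,U\rangle-\frac1t\int\big\langle\nabla w,\chi^2\nabla\xi+2\chi\xi\nabla\chi\big\rangle .
\]
The absolute value of the right side is at most $y+4t^4+t^{-1}y(\|\chi\nabla\xi\|+2t^2)$. By \eqref{y}, this is at most $\kappa^{-1}\|\chi\nabla f\|\,\|\chi\nabla\xi\|+Ct$. Let $t$ decrease to $\mu(r\ge1)^{1/4}$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{AGZ} G.~Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{AB} M.~Anshelevich and D.~Buzinski. Hermite trace polynomials and chaos decompositions for the Hermitian Brownian motion. arXiv:2207.13180.

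\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BFG} F.~Bekerman, A.~Figalli and A.~Guionnet. Transport maps for $\beta$-matrix models and universality. \emph{Comm. Math. Phys.} 338, 2015.

\bibitem{Bi} P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46, 1997.

\bibitem{BS} P.~Biane and R.~Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem{BM} P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 1983.

\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.

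\bibitem{DR} C.~Donati-Martin and A.~Rouault. Extension of a theorem of Wschebor to free and matrix Brownian motions. arXiv:2505.21014.

\bibitem{EKS} L.~Erd\H os, T.~Kr\"uger and D.~Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7, 2019.

\bibitem{FG} A.~Figalli and A.~Guionnet. Universality in several-matrix models via approximate transport maps. \emph{Acta Math.} 217, 2016.

\bibitem{GHW} A.~Guionnet, J.~Huang and X.~Wang. Bulk universality for polynomials of Wigner matrices. arXiv:2612.10014.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 1999.

\bibitem{JNP} D.~Jekel, E.~A.~Nikitopoulos and F.~Parraud. Asymptotic expansion for transport maps between laws of multimatrix models. arXiv:2604.03213.

\bibitem{KNPS} T.~Kemp, I.~Nourdin, G.~Peccati and R.~Speicher. Wigner chaos and the fourth moment. \emph{Ann. Probab.} 40, 2012.

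\bibitem{KM} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.

\bibitem{Le} T.~Leli\`evre. A general two-scale criteria for logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 256, 2009.

\bibitem{NPS} I.~Nourdin, G.~Peccati and Y.~Swan. Entropy and the fourth moment phenomenon. \emph{J. Funct. Anal.} 266, 2014.

\bibitem{NZ} I.~Nourdin and G.~Zheng. Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220.

\bibitem{W} M.~Wschebor. Sur les accroissements du processus de Wiener. \emph{C. R. Acad. Sci. Paris S\'er. I} 315, 1992.

\end{thebibliography}
\end{document}
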